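\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{teA}{Theorem} \renewcommand\theteA{\Alph{teA}}
\newtheorem{teo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prp}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exa}{Example}

\let\eps\varepsilon \let\al\alpha \let\om\omega \let\Om\Omega
\let\qq\qquad \let\To\rightrightarrows
\def\R{\mathbb R} \def\N{\mathbb N}
\def\cA{\mathcal A} \def\cU{\mathcal U}

\begin{document}

\title{On the Critical Discount Rate in Existence Theorems for Concave
Infinite-Horizon Optimal Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\leftskip=10mm\rightskip=\leftskip\noindent
The existence theorems of Balder (1983), Dmitruk and Kuz'kina (2005) and Besov
(2018) combine conditions that are local in time with a uniform estimate for the
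tails of the objective functional. We show that in a concave problem whose
admissible pairs satisfy the local conditions, no such estimate is needed except
at a single discount rate: at every other rate the functional, understood as the
upper limit of the integrals over $[0,T]$, attains its (possibly infinite)
supremum. Moreover, whether or not the integrals converge, the rates at which
such a problem has an overtaking optimal solution, with the horizon averaged
over unit intervals, form a half-line (possibly empty or the whole line). Both
assertions fail without concavity. They are obtained from theorems on general
problems in which countable mixtures of admissible pairs are also taken into
account; one of these theorems contains that of Besov.

\medskip MSC2020: 49J15, 49J45, 91B62

}

\vskip 8mm

The general existence theorems for infinite-horizon optimal control problems
have hypotheses of two kinds. The local ones are those needed on a finite time
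interval. The hypothesis at infinity says that little can be gained in the
distant future, \emph{uniformly} over the admissible controls. In Balder's
theorem~\cite{Ba} it is the strong uniform integrability of the positive part of
the integrand. Dmitruk and Kuz'kina~\cite{DK} replaced it with a uniform upper
estimate for the integrals over remote intervals, and Besov~\cite{Be} proved that
this estimate suffices in Balder's general setting if the functional is treated
as an improper integral. For other variants see \cite{As,Bo,Ly}. In contrast,
necessary optimality conditions for problems with a free right endpoint are
available with no asymptotic assumptions~\cite{Ha,Kh}. The importance of bringing
the hypotheses of the two theories together was stressed in~\cite{Be}.

One cannot simply delete the hypothesis at infinity. In Gale's cake-eating
problem~\cite{Ga} the optimal value may be finite and yet not attained. In
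particular growth models, however, existence is known to be governed by a
threshold for the discount rate. Brock and Gale~\cite{BG} found such a threshold
for a one-sector model with technical progress, and Magill~\cite{Ma} obtained
existence conditions of a similar form for multisector models. These results rely
on asymptotic characteristics of the technology and of the utility function.
Likewise, the existence theory for divergent functionals~\cite{CHL} rests mainly
on turnpike and reachability properties.

In this paper we show that a threshold exists in \emph{every} concave problem
that satisfies the local conditions, with arbitrary dependence of the data on
time and with no growth or reachability assumptions. First, the supremum of the
functional (defined as an upper limit) can fail to be attained for at most one
discount rate (Corollary~\ref{c1}). This follows from Theorem~\ref{t1}, in which
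the uniform estimate is replaced by the mere finiteness from above of a weighted
functional, and which contains the theorem of~\cite{Be}. Second, for possibly
divergent functionals there is a critical rate above which an optimal solution,
in an averaged overtaking sense, exists and below which every admissible pair is
outperformed by an unbounded amount (Theorem~\ref{t2}). Both theorems also cover
nonconcave problems if one takes into account mixtures of admissible pairs.
Examples show that the exceptional rate, the mixtures, the averaging and the
improper integral are all needed.

For a nonnegative integrand it is elementary that a finite optimal value at one
discount rate gives a uniform tail estimate at every larger rate. For integrands
of variable sign this is false (Example~\ref{ex1}), and variable sign cannot be
avoided when divergent functionals are compared. We therefore integrate by parts,
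as in Dirichlet's convergence test, and work with the primitives of the
integrands. This step was suggested by \cite[Example~1]{Be}; it is also standard
in Tauberian theorems for optimal control~\cite{OV}. The uniformity that we do not
assume is then obtained for the primitives by the classical gliding hump method.
For the passage to the limit on finite intervals we use Balder's results.

\medskip

We consider the control system
\begin{gather}\label{eq1}
 \dot x(t)=f(t,x(t),u(t))\qq\text{for a.e. }\,t\in\R_+:=[0,+\infty),\\[3pt]
 \label{eq2}
 x(t)\in A(t),\qq u(t)\in U(t,x(t))\qq\text{for a.e. }\,t\in\R_+,
\end{gather}
with a utility function $f_0$. Here $A\colon\R_+\To\R^n$ has graph $\cA$, the map
$U\colon\cA\To\R^m$ has graph $\cU$, and $f\colon\cU\to\R^n$,
$f_0\colon\cU\to\R\cup\{-\infty\}$. A pair $p=(x,u)$ is \textit{admissible} if $x$
is locally absolutely continuous, $u$ is Lebesgue measurable and \eqref{eq1},
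\eqref{eq2} hold. We denote the set of admissible pairs by $\Om$ and write
$$
 g_p(t):=f_0(t,x(t),u(t)),\qq a^\pm:=\max\{\pm a,0\}.
$$
The local conditions are those of \cite{Ba,Be}:
\begin{enumerate}[(i)]\itemsep=0pt
\item $\cA$, $\cU$, $f$ and $f_0$ are measurable with respect to the product of
the Lebesgue $\sigma$-algebra in $t$ and the Borel $\sigma$-algebra in the other
variables;
\item for each $t$, the set $A(t)$ and the section $\cU(t)$ of $\cU$ are closed,
and on $\cU(t)$ the function $f(t,\cdot,\cdot)$ is continuous and
$f_0(t,\cdot,\cdot)$ is upper semicontinuous;
\item for each $(t,\chi)\in\cA$, the set
$$
 Q(t,\chi):=\{(z^0,z)\in\R\times\R^n\mid z^0\le f_0(t,\chi,\upsilon),\
 z=f(t,\chi,\upsilon),\ \upsilon\in U(t,\chi)\}
$$
is convex and coincides with
$\bigcap_{\delta>0}\mathrm{cl}\bigcup_{\chi'\in A(t),\,|\chi'-\chi|<\delta}Q(t,\chi')$;
\item the family $\{g_p^+\mid p\in\Om\}$ is uniformly integrable on every finite
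interval.
\end{enumerate}
The last local condition refers to a set $S\subset\Om$, which will be specified
each time:
\begin{enumerate}
\item[(v)] the set $\{x(0)\mid(x,u)\in S\}$ is bounded, and the family
$\{\dot x\mid(x,u)\in S\}$ is uniformly integrable on every finite interval.
\end{enumerate}
We call the problem \textit{concave} if for each $t$ the set
$$
 G(t):=\{(\chi,z^0,z)\mid\chi\in A(t),\ (z^0,z)\in Q(t,\chi)\}
$$
is convex. This is so, for instance, if $\cU(t)$ is convex, $f$ is affine and
$f_0$ is concave in $(\chi,\upsilon)$. Growth models with a convex technology and
a concave utility take this form when the velocity is included among the
controls.

By a \textit{weight} we mean a continuous function $w\colon\R_+\to(0,+\infty)$.
Multiplying $f_0$ by a weight preserves conditions (i)--(iv) and concavity. Put
\begin{equation}\label{J}
 J^T(p;w):=\int_0^T w(t)g_p(t)\,dt,\qq
 J(p;w):=\varlimsup_{T\to\infty}J^T(p;w).
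\end{equation}
By (iv), the values $J^T(p;w)\in[-\infty,+\infty)$ are bounded from above
uniformly in $p$ when $T$ ranges over a finite interval. We write $J^T(p)$ and
$J(p)$ if $w\equiv1$, and $J^T_\rho(p)$ and $J_\rho(p)$ if $w(t)=e^{-\rho t}$; the
discount rate $\rho$ may be any real number. The basic problem is
\begin{equation}\label{P}
 J(p)\to\max,\qq p\in\Om.
\end{equation}
Whenever the improper integral of $g_p$ exists, $J(p)$ is its value. For
$\al\in\R$ let $\Om_\al:=\{p\in\Om\mid J(p)\ge\al\}$. The closest earlier result is
the following.

\begin{teA}[{\cite[Proposition~2 and Theorem~1]{Be}}]\label{tA}
Let \textup{(i)--(iv)} hold, let a nonempty set $\Om_\al$ satisfy \textup{(v),}
and let
\begin{equation}\label{DK}
 \varlimsup_{s\to\infty}\om(s)\le0,\qq\text{where}\quad
 \om(s):=\sup_{T>s}\,\sup_{p\in\Om}\int_s^T g_p(t)\,dt.
\end{equation}
Then $\lim_{T\to\infty}J^T(p)$ exists in $[-\infty,+\infty)$ for all $p\in\Om$, and
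problem \eqref{P} has a solution.
\end{teA}

A \textit{mixture} $\pi$ is a finite or countable family of admissible pairs $p_k$
taken with probabilities $\theta_k>0$, $\sum_k\theta_k=1$. Admissible pairs are
mixtures, and so are mixtures of mixtures. By (iv), the function
$g_\pi:=\sum_k\theta_kg_{p_k}$ is defined almost everywhere and has a locally
integrable positive part. Thus definition \eqref{J} extends to mixtures, and
$$
 J^T(\pi;w)=\sum_k\theta_kJ^T(p_k;w).
$$
A pair or a mixture $\pi$ is \textit{proper} if $g_\pi$ is locally integrable.
Otherwise $J^T(\pi;w)=-\infty$ for all large $T$ and every weight $w$.

Call a weight $W$ \textit{growing} if it is nondecreasing for large $t$ and tends
to $+\infty$, however slowly. Instead of \eqref{DK} we will use either of the
following conditions:
\begin{enumerate}\itemsep=0pt
\item[(vi)] there is a growing weight $W$ such that $J(\pi;W)<+\infty$ for every
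mixture $\pi$ of pairs from $\Om_\al$;
\item[(vi$'$)] the problem is concave, and there is a growing weight $W$ such that
$J(p;W)<+\infty$ for every $p\in\Om$.
\end{enumerate}
No bound common to different pairs or mixtures is required here. Condition (vi)
certainly holds if, for some growing weight $W$, the optimal values on finite
intervals are bounded from above:
\begin{equation}\label{bd}
 \sup_{T>0}\,\sup_{p\in\Om}J^T(p;W)<+\infty.
\end{equation}

\begin{prp}\label{a1}
Conditions \textup{(iv)} and \eqref{DK} imply \eqref{bd} for some growing weight
$W$, and hence imply \textup{(vi)}.
\end{prp}

\begin{proof}
Choose $s_j\ge0$, $j\in\N$, so that $s_{j+1}\ge s_j+1$ and $\om\le2^{-j}$ on
$[s_j,\infty)$. Then $\om(0)<+\infty$ by (iv). Let $E:=\bigcup_j[s_j,s_j+1]$ and
$W(t):=1+\operatorname{meas}(E\cap[0,t])$. Changing the order of integration, we
get
$$
 J^T(p;W)=\int_0^Tg_p(t)\,dt+\int_{E\cap[0,T]}\int_s^Tg_p(t)\,dt\,ds\le\om(0)+1
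$$
for all $T>0$ and $p\in\Om$.
\end{proof}

Thus our first result contains the existence assertion of Theorem~\ref{tA}.

\begin{teo}\label{t1}
Let \textup{(i)--(iv)} hold, let a nonempty set $\Om_\al$ satisfy \textup{(v),}
and let \textup{(vi)} or \textup{(vi$'$)} hold. Then the supremum in problem
\eqref{P} is finite and is attained at an admissible pair.
\end{teo}

The next statement has no hypothesis at infinity.

\begin{cor}\label{c1}
Let a concave problem satisfy \textup{(i)--(iv),} and let $\Om\ne\varnothing$
satisfy \textup{(v)}. Then there is a $\rho_1\in[-\infty,+\infty]$ such that
\begin{enumerate}\itemsep=0pt
\item[\upshape(a)] for $\rho>\rho_1$ the supremum of $J_\rho$ over $\Om$ is less than
$+\infty$ and is attained\textup;
\item[\upshape(b)] for $\rho<\rho_1$ there is an admissible pair $p$ with
$J_\rho(p)=+\infty$.
\end{enumerate}
In particular, there is at most one discount rate at which the optimal value is
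finite and is not attained.
\end{cor}

When the optimal value is $+\infty$ or $-\infty$, a finer comparison of admissible
pairs is needed. Recall (see \cite{CHL,Kh}) that a proper pair $q$ is
\textit{overtaking optimal} at the rate $\rho$ if
\begin{equation}\label{oo}
 \varlimsup_{T\to\infty}\bigl(J_\rho^T(p)-J_\rho^T(q)\bigr)\le0
\end{equation}
for all $p\in\Om$, and \textit{weakly overtaking optimal} if the same holds with
the lower limit. We will use an averaged version of \eqref{oo}. For a proper pair
$q$ and a mixture $\pi$, put
$$
 \Delta_\rho(T;\pi,q):=\int_T^{T+1}\bigl(J_\rho^t(\pi)-J_\rho^t(q)\bigr)^+dt.
$$
We say that $q$ is \textit{optimal in mean} at the rate $\rho$ if
$\Delta_\rho(T;\pi,q)\to0$ as $T\to\infty$ for every mixture $\pi$. Such a pair is
clearly weakly overtaking optimal. Adapting a term of Gale~\cite{Ga}, we say that
$q$ is \textit{good} at the rate $\rho$ if $\sup_T\Delta_\rho(T;\pi,q)<+\infty$ for
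every mixture $\pi$. The bound may depend on $\pi$, so a pair optimal in mean is
good.

\begin{teo}\label{t2}
Let \textup{(i)--(iv)} hold and let $\Om$ satisfy \textup{(v)}. If there is a good
pair at some rate $\rho_0$, then at every rate $\rho>\rho_0$ there is a pair optimal
in mean. Consequently, there is a $\rho_*\in[-\infty,+\infty]$ such that
\begin{enumerate}\itemsep=0pt
\item[\upshape(a)] for $\rho>\rho_*$ there is an admissible pair optimal in
mean\textup;
\item[\upshape(b)] for $\rho<\rho_*$ and every proper pair $q$ there is a mixture
$\pi$ for which $\varlimsup_{T\to\infty}\Delta_\rho(T;\pi,q)=+\infty$.
\end{enumerate}
If the problem is concave, then mixtures can be replaced by admissible pairs in
\textup{(b),} and the same replacement does not change the notions of a good pair
and of a pair optimal in mean.
\end{teo}

In a concave problem satisfying these hypotheses, optimality in mean therefore
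lies between overtaking and weak overtaking optimality. An overtaking optimal pair
at one rate guarantees a weakly overtaking optimal pair at all larger rates, and
below $\rho_*$ there is no overtaking optimal pair.

\medskip

For the proofs we need two known results. Let
$$
 I(p):=\int_0^\infty g_p^+(t)\,dt-\int_0^\infty g_p^-(t)\,dt,\qq
 (+\infty)-(+\infty):=-\infty,
$$
be Balder's functional. Weak convergence of $x_k$ to $x_0$ means that
$x_k(0)\to x_0(0)$ and $\dot x_k\to\dot x_0$ weakly in $L_1$ on every finite
interval. By the Dunford--Pettis theorem, a sequence of admissible pairs
satisfying (v) has a subsequence whose trajectories converge weakly (see
\cite[Theorem~2.1]{Ba}).

\begin{teA}[{\cite[Theorem~3.2]{Ba}; see also \cite[Theorem~B]{Be}}]\label{tB}
Under \textup{(i)--(iii),} let $p_k=(x_k,u_k)\in\Om$, let $x_k\to x_0$ weakly, and
let
$$
 \inf_{h\in L_1(\R_+)}\,\sup_k\int_{\{g_{p_k}^+>h\}}g_{p_k}^+(t)\,dt=0.
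$$
Then $I(x_0,v)\ge\varlimsup_kI(p_k)$ for some admissible pair of the form
$(x_0,v)$.
\end{teA}

The second result is Aumann's selection theorem \cite[Theorem~III.22]{CV}: a
set-valued map $\R_+\To\R^m$ with nonempty values and product measurable graph has
a Lebesgue measurable selection. In view of (i), it has the following consequence.
\begin{enumerate}
\item[(S)] Let $x$ be locally absolutely continuous and let
$\ell\colon\R_+\to[-\infty,+\infty)$ be measurable. Suppose that for a.e.~$t$ we
have $x(t)\in A(t)$ and there is a $\upsilon\in U(t,x(t))$ with
$f(t,x(t),\upsilon)=\dot x(t)$ and $f_0(t,x(t),\upsilon)\ge\ell(t)$. Then there is an
admissible pair $q=(x,u)$ with $g_q\ge\ell$ a.e.
\end{enumerate}

We first construct a limit pair that serves all horizons at once.

\begin{lem}\label{l1}
Let \textup{(i)--(iv)} hold, let $w$ be a weight, and let a sequence
$\{p_k\}\subset\Om$ satisfy \textup{(v)}. Then, after passing to a subsequence, one
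can find $q\in\Om$ such that
\begin{equation}\label{usc}
 J^T(q;w)\ge\varlimsup_{k\to\infty}J^T(p_k;w)\qq\text{for all }\,T\ge0.
\end{equation}
\end{lem}

\begin{proof}
We may assume that $w\equiv1$ and that the trajectories $x_k$ converge weakly to
some $x_0$. Fix a rational $r>0$ and truncate the problem as in~\cite{Be}: for
$t>r$ put $A=\R^n$, $U=\{0\}$, $f=0$, $f_0=0$, $u_k=0$, and continue $x_k$ and
$x_0$ by constants. By (iv), Theorem~\ref{tB} applies to the truncated problem. It
gives a control $v_r$ such that $(x_0,v_r)$ satisfies \eqref{eq1} and \eqref{eq2} on
$[0,r]$ and
\begin{equation}\label{r}
 \int_0^rf_0(t,x_0(t),v_r(t))\,dt\ge\varlimsup_{k\to\infty}J^r(p_k).
\end{equation}
Let $v:=v_N$ on $[N-1,N)$, $N\in\N$, and continue each $v_r$ beyond $r$ by $v$. Then
all the pairs $(x_0,v_r)$ are admissible in the original problem.

Put $\ell(t):=\sup_rf_0(t,x_0(t),v_r(t))$. The maximum over finitely many $r$ is the
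integrand of an admissible pair, obtained by measurable switching between the
controls $v_r$. Hence, by (iv) and the monotone convergence theorem,
$\ell(t)<+\infty$ a.e. The sets $Q(t,\chi)$ are closed by (iii), so
$(\ell(t),\dot x_0(t))\in Q(t,x_0(t))$ for almost every $t$ with $\ell(t)>-\infty$.
Where $\ell(t)=-\infty$, the value $\upsilon=v(t)$ meets the requirement of (S). We
thus obtain $q=(x_0,u)\in\Om$ with $g_q\ge\ell$ a.e., and \eqref{r} gives \eqref{usc}
for rational $T$. For any $T>0$ and rational $r\in(0,T)$,
$$
 \varlimsup_{k\to\infty}J^T(p_k)\le J^r(q)+\sup_{p\in\Om}\int_r^Tg_p^+(t)\,dt.
$$
By (iv), the right-hand side tends to $J^T(q)$ as $r\to T$.
\end{proof}

The next lemma is the only place where concavity is used.

\begin{lem}\label{l2}
Let a concave problem satisfy \textup{(i)--(iv),} let $w$ be a weight, and let
$\pi$ be a proper mixture of pairs from a set satisfying \textup{(v)}. Then there
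is a $q\in\Om$ such that $J^T(q;w)\ge J^T(\pi;w)$ for all $T\ge0$.
\end{lem}

\begin{proof}
Repeating a pair if necessary, we may assume that $\pi$ consists of an infinite
sequence $p_k=(x_k,u_k)$. All the functions $g_{p_k}$ are finite a.e. Put
$$
 \sigma_N:=\sum_{k\le N}\theta_k,\qq
 y_N:=\frac1{\sigma_N}\sum_{k\le N}\theta_kx_k,\qq
 \ell_N:=\frac1{\sigma_N}\sum_{k\le N}\theta_kg_{p_k}.
$$
By concavity, $(y_N(t),\ell_N(t),\dot y_N(t))\in G(t)$ a.e., and (S) gives an
admissible pair $q_N$ with trajectory $y_N$ and $g_{q_N}\ge\ell_N$. The sequence
$\{q_N\}$ satisfies (v), because boundedness and uniform integrability pass to
convex hulls. Since $\int_0^Tw\ell_N\,dt\to J^T(\pi;w)$ for every $T$, it remains to
apply Lemma~\ref{l1} to $\{q_N\}$.
\end{proof}

Now let $w$ be a nonincreasing weight with $w(0)=1$ and $w(t)\to0$ as $t\to\infty$.
Denote by $\mu$ the Borel probability measure on $\R_+$ with
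$\mu([T,\infty))=w(T)$. The following lemma turns individual estimates into a
uniform one.

\begin{lem}\label{l3}
Let real-valued Borel functions $F_k\in L_1(\mu)$, $k\in\N$, be bounded from above
on every finite interval uniformly in $k$, and let $\int F_k\,d\mu\ge\beta>-\infty$
for all $k$. Suppose that every function $F=\sum_k\theta_kF_k$ with $\theta_k\ge0$
and $\sum_k\theta_k=1$ satisfies
\begin{equation}\label{O}
 \int_T^\infty F^+d\mu=O(w(T))\qq\text{as }\,T\to\infty,
\end{equation}
with a constant that may depend on $F$. Then
\begin{equation}\label{ui}
 \eps(T):=\sup_k\int_T^\infty F_k^+\,d\mu\to0\qq\text{as }\,T\to\infty.
\end{equation}
Moreover, $\varlimsup_k\int F_k\,d\mu$ is finite, and
\begin{equation}\label{fatou}
 \varlimsup_{k\to\infty}\int_0^\infty F_k\,d\mu\le
 \varliminf_{T\to\infty}\int_0^TH\,d\mu
\end{equation}
for every Borel function $H\ge\varlimsup_kF_k$ that is locally bounded from above.
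\end{lem}

\begin{proof}
Suppose that the nonincreasing function $\eps$ does not tend to zero. Put
$a_k:=1+\int F_k^+d\mu$ and $h_k:=F_k/a_k$. Since $|F_k|=2F_k^+-F_k$, we have
$\int|h_k|\,d\mu\le C:=2+|\beta|$. There is an $\eta>0$ such that
\begin{equation}\label{eta}
 \sup_k\int_T^\infty h_k^+\,d\mu>\eta\qq\text{for all }\,T.
\end{equation}
Indeed, this is immediate if the sequence $a_k$ is bounded. If it is unbounded,
one can take $\eta=1/2$, because the integrals $\int_0^TF_k^+d\mu$ are bounded in
$k$ for every fixed~$T$.

Fix $\gamma\in(0,1/2]$ with $C\gamma/(1-\gamma)\le\eta/4$. For $j=1,2,\dots$ choose
first $T_j\ge j$ so large that
$$
 w(T_j)\le\frac{\gamma^j}{j},\qq
 \int_{T_j}^\infty\Bigl(|F_1|+\sum_{i<j}|h_{k_i}|\Bigr)d\mu\le\frac{\gamma^j\eta}4,
$$
and then, by \eqref{eta}, an index $k_j$ with $\int_{T_j}^\infty h_{k_j}^+d\mu>\eta$.
The function
$$
 F:=\theta F_1+\sum_{j=1}^\infty\gamma^jh_{k_j},\qq\text{where}\quad
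 \theta:=1-\sum_{j=1}^\infty\frac{\gamma^j}{a_{k_j}}\in[0,1],
$$
is a countable convex combination of the functions $F_k$. The series converges
absolutely in $L_1(\mu)$, and for each $j$
$$
 F^+\ge\gamma^jh_{k_j}^+-|F_1|-\sum_{i<j}|h_{k_i}|-\sum_{i>j}\gamma^i|h_{k_i}|
 \qq\mu\text{-a.e.}
$$
Therefore,
$$
 \int_{T_j}^\infty F^+d\mu\ge\gamma^j\eta-\frac{\gamma^j\eta}4
 -\frac{C\gamma^{j+1}}{1-\gamma}\ge\frac{\gamma^j\eta}2\ge\frac{j\eta}2\,w(T_j),
$$
which contradicts \eqref{O}. This proves \eqref{ui}. By Fatou's lemma on $[0,T]$,
$$
 \varlimsup_{k\to\infty}\int_0^\infty F_k\,d\mu\le
 \int_0^T\varlimsup_{k\to\infty}F_k\,d\mu+\eps(T).
$$
The right-hand side is less than $+\infty$ for large $T$, and letting $T\to\infty$
gives \eqref{fatou}.
\end{proof}

It remains to prepare the integration by parts. Let $g$ be a measurable function
with locally integrable positive part, and let $F(T):=\int_0^Tg\,dt$. Since
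$w(t)=w(T)+\mu([t,T))$ for $t\le T$, Tonelli's theorem applied to $g^+$ and $g^-$
gives
\begin{equation}\label{abel}
 \int_0^Twg\,dt=w(T)F(T)+\int_0^TF\,d\mu.
\end{equation}
It follows that
\begin{equation}\label{ge}
 \varlimsup_{T\to\infty}\int_0^Twg\,dt\ge\varliminf_{T\to\infty}\int_0^TF\,d\mu.
\end{equation}
This is clear if $\varlimsup_Tw(T)F(T)\ge0$. Otherwise $F\le-c/w$ on a half-line for
some $c>0$. Then the right-hand side of \eqref{ge} is $-\infty$, because
$\int_T^\infty d\mu/w\ge1$ for every $T$ and hence $\int d\mu/w$ diverges. If $F$ is
bounded from above, then $\varlimsup_Tw(T)F(T)\le0$, and \eqref{abel} and \eqref{ge}
yield
\begin{equation}\label{eq}
 \varlimsup_{T\to\infty}\int_0^Twg\,dt=\int_0^\infty F\,d\mu\in[-\infty,+\infty).
\end{equation}

\begin{proof}[Proof of Theorem \ref{t1}]
By Lemma~\ref{l2}, condition (vi$'$) implies (vi), since improper mixtures have
value $-\infty$. So assume (vi). Changing $W$ on a finite interval changes
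$J(\pi;W)$ by a finite amount for a proper mixture and leaves it equal to $-\infty$
for an improper one. We may therefore assume that $W$ is nondecreasing on $\R_+$
and, after rescaling, that $W(0)=1$. Put $w:=1/W$, let $\mu$ be the corresponding
measure, and set
$$
 F_\pi(T):=J^T(\pi;W).
$$
By (iv) and (vi), the function $F_\pi$ is bounded from above for every mixture $\pi$
of pairs from $\Om_\al$. In particular, it satisfies \eqref{O}. For $p\in\Om_\al$,
formula \eqref{eq} with $g=Wg_p$ shows that
$$
 \al\le J(p)=\int_0^\infty F_p\,d\mu<+\infty.
$$
Thus $F_p\in L_1(\mu)$, and $F_p$ is real-valued because $p$ is proper.

Take a maximizing sequence $\{p_k\}\subset\Om_\al$. By Lemma~\ref{l1}, after passing
to a subsequence we find $q\in\Om$ with $F_q\ge\varlimsup_kF_{p_k}$. The functions
$F_{p_k}$ satisfy all the hypotheses of Lemma~\ref{l3}. Hence $\sup_\Om J$ is finite
and, by \eqref{fatou} and \eqref{ge},
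$$
 \sup_{p\in\Om}J(p)=\lim_{k\to\infty}\int_0^\infty F_{p_k}\,d\mu
 \le\varliminf_{T\to\infty}\int_0^TF_q\,d\mu\le J(q).
$$
So $q$ is a solution.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
Let $\rho_1$ be the infimum of those $\rho_0$ for which $J_{\rho_0}(p)<+\infty$ for
all $p\in\Om$ (as usual, $\inf\varnothing=+\infty$). Then (b) holds by definition.
Let $\rho>\rho_1$ and take such a $\rho_0<\rho$. If $J_\rho\equiv-\infty$ on $\Om$, there
is nothing to prove. Otherwise apply Theorem~\ref{t1} to the integrand
$e^{-\rho t}f_0$, which satisfies (vi$'$) with $W(t)=e^{(\rho-\rho_0)t}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Let $\bar q$ be good at the rate $\rho_0$ and let $\delta:=\rho-\rho_0>0$. We take
$w(t):=e^{-\delta t}$, so that $d\mu=\delta e^{-\delta t}dt$, and for a mixture $\pi$
we put
$$
 F_\pi(T):=J^T_{\rho_0}(\pi)-J^T_{\rho_0}(\bar q).
$$
On every finite interval these functions are bounded from above uniformly in
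$\pi$. Each of them satisfies \eqref{O}, because
$$
 \int_T^\infty F_\pi^+\,d\mu\le\sum_{j=0}^\infty
 \delta e^{-\delta(T+j)}\Delta_{\rho_0}(T+j;\pi,\bar q)=O(e^{-\delta T}).
$$
So $\Phi(\pi):=\int F_\pi\,d\mu\in[-\infty,+\infty)$ is well defined. If
$\Phi(\pi)>-\infty$, then $\pi$ is proper and $F_\pi$ is a real-valued function in
$L_1(\mu)$.

Let $V:=\sup_{p\in\Om}\Phi(p)$. Since $\Phi(\bar q)=0$, we have $V\ge0$, and there is
a maximizing sequence of pairs on which $\Phi\ge0$. Apply Lemma~\ref{l1} to it with
the weight $e^{-\rho_0t}$ to get a pair $q$, and then apply Lemma~\ref{l3} with
$H=F_q$. We find that $V<+\infty$ and $\Phi(q)=V$.

Next we show that
\begin{equation}\label{mix}
 \Phi(\pi)\le V\qq\text{for every mixture }\pi.
\end{equation}
This needs an argument, since the series defining $F_\pi$ is not known to admit
termwise integration. Let $\pi$ consist of pairs $p_k$ with probabilities
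$\theta_k$, and let $\Phi(\pi)>-\infty$. Denote by $\pi_N$ the mixture obtained from
$\pi$ by replacing the pairs $p_k$, $k\le N$, with $\bar q$. Then
$$
 F_\pi=\sum_{k\le N}\theta_kF_{p_k}+F_{\pi_N}.
$$
All the terms on the right have $\mu$-integrable positive parts and their sum is
integrable. Hence each of them is integrable, and
$\Phi(\pi_N)\ge\Phi(\pi)-V$. Further, $F_{\pi_N}\to0$ pointwise, as these are the
remainders of a convergent series. Countable convex combinations of the functions
$F_{\pi_N}$ again correspond to mixtures and so satisfy \eqref{O}. Lemma~\ref{l3}
with $H=0$ now gives $\varlimsup_N\Phi(\pi_N)\le0$, and \eqref{mix} follows.

By \eqref{abel}, for every mixture $\pi$
$$
 J^T_\rho(\pi)-J^T_\rho(q)=e^{-\delta T}\bigl(F_\pi(T)-F_q(T)\bigr)
 +\int_0^T(F_\pi-F_q)\,d\mu.
$$
As $T\to\infty$, the last integral tends to $\Phi(\pi)-V\le0$. The first term on the
right does not exceed $e^{-\delta T}(F_\pi^+(T)+|F_q(T)|)$, which is a Lebesgue
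integrable function of $T$ on $\R_+$. Therefore $\Delta_\rho(T;\pi,q)\to0$, that is,
$q$ is optimal in mean.

Assertions (a) and (b) now hold with $\rho_*$ equal to the infimum of the rates at
which a good pair exists. Finally, let the problem be concave. For a proper
mixture $\pi$, Lemma~\ref{l2} gives $p\in\Om$ such that
$\Delta_\rho(T;\pi,q)\le\Delta_\rho(T;p,q)$ for all $T$ and all proper $q$. For an
improper mixture, $\Delta_\rho(T;\pi,q)=0$ for large $T$. This proves the last
assertion.
\end{proof}

\begin{rem}
The averaging can often be removed. Let $q$ be optimal in mean, let $p\in\Om$, and
put $D(T):=J^T_\rho(p)-J^T_\rho(q)$. Then \eqref{oo} obviously holds if $D$ has a
finite or infinite limit. It also holds if $e^{-\rho t}(g_p-g_q)\le C$ for some
$C>0$, since then $D(T)\le h^{-1}\int_{T-h}^TD^+dt+Ch$ for $0<h\le1\le T$.
\end{rem}

\begin{rem}
Arbitrarily slow discounting is enough for weak overtaking optimality. Let a
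concave problem satisfy the hypotheses of Corollary~\ref{c1}, and let $\bar q$ be a
proper pair with $\varlimsup_T(J^T(p)-J^T(\bar q))<+\infty$ for all $p\in\Om$. Let $w$
be any weight that decreases to zero, integrable or not. Theorem~\ref{t1} applies
to the integrand $w(f_0-g_{\bar q})$ with $W=1/w$ and $\al=0$. The resulting pair is
weakly overtaking optimal for the integrand $wf_0$, as one sees by comparing it
with other pairs along a sequence of horizons on which its upper limit is reached.
\end{rem}

The following examples describe the scope of the results. In all of them
conditions (i)--(iv), as well as (v) for $\Om$, are verified directly.

\begin{exa}\label{ex1}
Let $b(t):=\sin^2(e^{t^2}-1)$ and $c(t):=(1+2t)e^{t^2}$, so that $|\dot b|\le c$.
Consider the concave problem
$$
 f_0=u,\qq\dot x=u,\qq-tc(t)\le x\le b(t),\qq|u|\le c(t).
$$
Here $J^T_0(p)=x(T)\le1$, so Corollary~\ref{c1} gives a solution for every $\rho>0$.
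In fact, $J_\rho(p)=\rho\int_0^\infty e^{-\rho t}x(t)\,dt$ by \eqref{eq}, and the only
optimal trajectory is $x=b$.

Condition \eqref{DK} for the integrand $e^{-\rho t}f_0$ fails for every $\rho>0$, even
if it is restricted to nearly optimal pairs. Indeed, follow $b$ up to one of its
remote zeros and then keep $x=0$, except for one triangular dip on $[k,k+2h]$ with
slopes $\mp e^{k^2}$, where $k$ is large and $h:=e^{-2k^2/3}$. The dip decreases
$J_\rho$ by at most $\rho e^{-k^2/3}$, while the integral of $e^{-\rho t}u$ over
$[k+h,k+2h]$ is at least $e^{k^2/3-\rho(k+2)}$.

The example also shows that Corollary~\ref{c1} is false for Balder's functional
$I$. For $x=b$ both the positive and the negative part of $e^{-\rho t}\dot b$ have
infinite integrals, so $I=-\infty$. For any other pair $I$ equals $J_\rho$ or
$-\infty$, and on the truncations of $b$ it approaches $\max J_\rho$. Thus for every
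$\rho>0$ the supremum of $I$ is finite and is not attained.
\end{exa}

\begin{exa}\label{ex2}
The exceptional rate does occur, as the cake-eating problem (cf.~\cite{Ga}) shows:
$$
 f_0=u-u^2/2,\qq\dot x=u,\qq0\le x\le\min\{t,1\},\qq0\le u\le1.
$$
All the integrals converge for $\rho=0$, and $0\le J_0<1$. The control equal to
$\eps$ on $[0,1/\eps]$ and to zero afterwards gives $1-\eps/2$. So at the rate $0$
every pair is good, but none maximizes $J_0$ or is optimal in mean. It follows that
$\rho_1=\rho_*=0$.
\end{exa}

\begin{exa}\label{ex3}
Without concavity, mixtures cannot be replaced by admissible pairs, and
Corollary~\ref{c1} fails. Define numbers $c_{kj}$, $k\in\N$, $j\ge0$, as the
coefficients of the polynomials
$$
 P_k(z):=(1-z)\bigl(1-(1-z^k)^{k^k}\bigr)=\sum_jc_{kj}z^j.
$$
Let $\dot x=0$, $U=\{0\}$ and $A(t)=\{0\}\cup\{1/k\mid k\in\N\}$. Put $f_0=0$ for
$x=0$, and $f_0=c_{kj}$ for $x=1/k$ and $t\in[j,j+1)$. Since $c_{kj}=0$ for $j<k$, on
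each finite interval $f_0$ vanishes for all but finitely many states, and the local
conditions hold. Every integrand $g_p$ has compact support, and the trajectory
$x\equiv1/k$ gives
$$
 J_\rho=P_k(e^{-\rho})\int_0^1e^{-\rho t}\,dt.
$$
For $\rho=0$ all the values are zero, so every pair is overtaking optimal. For
$0<z<1$ we have $0<(1-z^k)^{k^k}\le\exp(-(kz)^k)\to0$; that is, $P_k(z)<1-z$ and
$P_k(z)\to1-z$. Hence for \emph{every} $\rho>0$ the optimal value is finite and is not
attained, and no pair is even weakly overtaking optimal.
\end{exa}

\begin{exa}\label{ex4}
In Theorem~\ref{t2} one cannot replace optimality in mean with overtaking
optimality, even for concave problems. Take a smooth function $\varphi$ that
vanishes at the integers, is nonnegative on $[0,1]$ and nonpositive on
$[1,\infty)$, and satisfies
$$
 \int_0^1\varphi\,dt=1,\qq\int_1^\infty\varphi\,dt=-\frac12,\qq
 \varphi\Bigl(k+\frac12\Bigr)=-e^{k^2},\quad k\in\N.
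$$
Let $\dot x=0$, $U=\{0\}$, $x\in[0,1]$ and $f_0=x\dot\varphi(t)$. At the rate $0$ the
trajectory $x\equiv0$ is overtaking optimal. For $\rho>0$,
$$
 J^T_\rho=x\Bigl(e^{-\rho T}\varphi(T)+\rho\int_0^Te^{-\rho t}\varphi(t)\,dt\Bigr).
$$
The expression in parentheses has upper limit at least $\rho e^{-\rho}/2$ and lower
limit $-\infty$. Thus no pair is overtaking optimal at any positive rate. The
trajectory $x\equiv1$ maximizes $J_\rho$ and is optimal in mean, although the improper
integral does not exist along it.
\end{exa}

Finally, the class of weights in Theorem~\ref{t1} cannot be enlarged.

\begin{prp}\label{a2}
Let $W$ be a weight that is not growing. Then there is a concave problem satisfying
\textup{(i)--(iv),} with $\Om$ satisfying \textup{(v),} in which \eqref{bd} holds but
the supremum of $J$ is finite and is not attained.
\end{prp}

\begin{proof}
If $W$ is bounded, take Example~\ref{ex2}. Otherwise there is no half-line on which
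$W$ is nondecreasing, and we can choose $a_k<b_k$ with $a_1\ge2$,
$a_{k+1}\ge b_k+3$ and $W(a_k)>W(b_k)$. Let $\xi_k$ and $\zeta_k$ be continuous
nonnegative functions with unit integrals, supported in disjoint subintervals of
$[a_k,b_k]$ so close to $a_k$ and $b_k$, respectively, that
$\int(\zeta_k-\xi_k)W^{-1}dt>0$. Put $\varphi:=\sum_kc_k(\zeta_k-\xi_k)/W$, where the
$c_k>0$ are chosen so that $\int_{a_k}^{b_k}\varphi\,dt=k/(k+1)$.

Consider the two-dimensional problem
$$
 f_0=\varphi(t)x_1,\qq\dot x=u,\qq x\in[0,1]\times[0,2],\qq|u_1|\le u_2\le1,
$$
with the additional constraints $u=0$ on $[a_k,b_k]$ and $x_1=0$ on
$[a_k-2,a_k-1]$, $k\in\N$. It is concave and satisfies the local conditions. Let
$y_k\ge0$ be the constant value of $x_1$ on $[a_k,b_k]$. The total variation of $x_1$
is at most $2$, so $\sum_ky_k\le1$; any single $y_k$ can be made equal to $1$. Since
the support of $\xi_k$ precedes that of $\zeta_k$, we have $J^T(p;W)\le0$ for all $T$
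and $J(p)=\sum_ky_kk/(k+1)$. Hence the supremum of $J$ is $1$ and is not attained.
\end{proof}

\end{document}
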